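# FLATNESS IN ADAM'S GEOMETRY HAS SAMPLE COMPLEXITY EXPONENTIAL IN DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preconditioned sharpness-aware minimization (PSAM) seeks weights $x$ whose loss stays low on an ellipsoid $\epsilon^\top P\epsilon\le\rho^2$, where $P$ is Adam's diagonal preconditioner. Its known generalization bound is governed by $\kappa=x^\top Px/\rho^2$, but it requires $P$ to be fixed in advance and grows with the parameter count. We determine what $\kappa$ alone certifies for fully connected networks of depth $L$. At fixed depth and any width, $\widetilde O(\kappa^L)$ samples suffice for the predictions that survive the perturbations to generalize, even if $P$ is learned from the data. The exponent is almost exact: hard-tanh networks can fit $\kappa^{L-1-o(1)}$ arbitrary labels throughout the ellipsoid, and ReLU networks can fit $\kappa^{\Omega(L)}$. The ReLU lower bound persists when $P$ is the Adam preconditioner computed from the network's own training gradients. In contrast, Adafactor-type metrics need only $\widetilde O(L^2\kappa^2)$ samples. The choice of preconditioner thus changes the statistical value of a large radius exponentially in the depth.

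## 1 INTRODUCTION

A long-standing explanation of generalization is that good solutions tolerate changes to their weights (Hochreiter & Schmidhuber, 1997). Sharpness-aware minimization (SAM) trains for this tolerance on a Euclidean ball (Foret et al., 2021). PSAM (Singh et al., 2025) uses the geometry of the optimizer instead, which leads to the objective and complexity measure

$$f^{\mathrm{PSAM}}(x;\rho)=\max_{\epsilon^\top P\epsilon\le\rho^2}f(x+\epsilon),\qquad \kappa=\frac{x^\top Px}{\rho^2}. \tag{1}$$

Anonymous (2027) finds that warm-started PSAM performs best at large radii, and supports it with a PAC-Bayes bound in terms of $\kappa$. That work notes that the bound does not cover a data-dependent $P$. The bound also assumes that Gaussian weight noise does not lower the population loss, and it inherits a dependence on the parameter count from Foret et al. (2021).

These restrictions leave the benefit of a large radius unexplained for overparameterized networks. If a network is flat in a metric that the optimizer has learned, how many samples does it need to generalize?

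The answer depends on the structure of the metric (Table 1). Our upper bound allows any data-dependent diagonal $P$, yet a single fixed diagonal $P$ nearly attains it. The exponential cost comes from giving every weight its own scale.

**Table 1:** Number of arbitrary labels that can be fitted at complexity $\kappa$, at fixed depth and unrestricted width. Logarithms and $\kappa^{o(1)}$ factors are omitted.

| Metric | Activation | Lower bound | Upper bound |
|---|---|---|---|
| Diagonal (Adam) | hard tanh | $\kappa^{L-1}$ | $\kappa^L$ |
| Diagonal (Adam) | ReLU, $L\equiv1 \bmod 4$ | $\kappa^{(L-1)/4}$ | $\kappa^L$ |
| Factored (Adafactor) | either | | $\kappa^2$ |

This paper makes three contributions:

- We prove a width-independent generalization bound that holds for all diagonal metrics at once, and a bound polynomial in depth for all factored metrics.
- We show that the exponent of the diagonal bound is optimal to within one for hard tanh, and to within a constant factor for ReLU. At logarithmic depth, networks of polynomial size fit any $N$ labels with $\kappa=\mathrm{polylog}(N)$.
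- We realize the ReLU lower bound with Adam's own preconditioner.

## 2 RELATED WORK

**Generalization from flatness.** The bounds for SAM and its adaptive variants retain the parameter count (Foret et al., 2021; Kwon et al., 2021; Anonymous, 2027). The closest per-example notion is the all-layer margin of Wei & Ma (2020). Their network bound uses a Euclidean geometry and involves the width or entrywise $\ell_1$ norms. Size-independent bounds instead constrain Frobenius or operator norms of the layers (Golowich et al., 2018; arXiv:2612.08890), which $\kappa$ does not control.

**Limits of flatness.** Sharpness can be changed by reparameterization (Dinh et al., 2017), and minimizers of the Hessian trace can overfit (Wen et al., 2023). Schliserman et al. (2025) construct convex losses whose flat minimizers overfit. Our lower bounds concern standard architectures, hold at a finite radius, and account for the weight norm.

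**Sampling and fault tolerance.** Our upper bound combines Maurey's sampling method (Pisier, 1981) with the margin theory of voting classifiers (Schapire et al., 1998). Barron & Klusowski (2018), Baykal et al. (2019), and Hsu et al. (2021) also sparsify networks by sampling. Here the sampling error is absorbed into the perturbation ellipsoid, so no Lipschitz constant enters. Our lower bound uses the random self-reducibility of polynomials (Beaver & Feigenbaum, 1990). Gál & Szegedy (1995) earlier connected coding ideas to circuits with adversarial faults.

## 3 PRELIMINARIES

Let $S$ be an i.i.d. sample from a distribution $\mathcal D$ on pairs $(z,y)\in\mathbb R^d\times\{\pm1\}$. Write $f$ and $f_{\mathcal D}$ for the training and population classification errors. The letter $C$ denotes absolute constants.

**Networks.** $F(x;z)$ is the scalar output of a fully connected network with $L$ affine layers and $U$ neurons. The vector $x$ contains all weights and biases. The activation is ReLU or the hard tanh $\sigma(a)=\max(-1,\min(1,a))$.

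**Metrics.** Throughout, $P\succ0$ is diagonal, and $P_{ji}$ is its entry for the weight from neuron $i$ to neuron $j$. A bias is a weight from the constant $1$. We call $P$ *factored* if $P_{ji}=\alpha_j\beta_i$ within each layer, as in Adafactor (Shazeer & Stern, 2018). Our $\rho$ is the effective radius $\widetilde\rho$ of Anonymous (2027).

**Definition 3.1 (Flat examples).** *Given $(x,P,\rho)$, an example $(z,y)$ is* flat *if $yF(x+\epsilon;z)>0$ whenever $\epsilon^\top P\epsilon\le\rho^2$. An input is* fragile *if it is flat for neither label. We write $e_S$ for the fraction of training examples that are not flat.*

We have $f^{\mathrm{PSAM}}(x;\rho)\le e_S$, and the two vanish together.

**Definition 3.2 (Capacity).** *$\mathrm{Cap}(\kappa,L,d)$ is the largest size of a set in $\mathbb R^d$ with the following property. For every labeling, some depth-$L$ network of any width and some $(P,\rho)$ with $x^\top Px/\rho^2\le\kappa$ make all the examples flat.*

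## 4 GENERALIZATION IN LEARNED GEOMETRY

We show that randomly pruning a network acts on each input like a small perturbation in the $P$-geometry. Flat predictions therefore survive pruning, and the pruned networks belong to a small class that does not depend on $P$.

### 4.1 PRUNING AS A PERTURBATION

Let $w_j$ be the incoming weights of neuron $j$, and let $P_j$ be the corresponding block of $P$. Fix an integer $K\ge2$. Independently for each neuron, draw $K$ indices with probabilities $\pi_i\propto P_{ji}w_{ji}^2$. Multiply each nonzero $w_{ji}$ by $N_i/(K\pi_i)$, where $N_i$ counts the draws of $i$. Call the result $\hat x$.

For a factored metric we may instead use *shared pruning*. It makes one set of $K$ draws per layer, with $\pi_i\propto\sum_jP_{ji}w_{ji}^2$.

**Proposition 4.1 (Pruning stays near $x$).** *For either rule and every input $z$, there is a random $\epsilon$ with*

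$$F(\hat x;z)=F(x+\epsilon;z),\qquad \mathbb E[\epsilon^\top P\epsilon]\le x^\top Px/K. \tag{2}$$

*Proof.* Let $h$ be the vector entering a given layer of the pruned network, including the constant $1$. It is independent of that layer's draws. For each neuron $j$ of the layer, set

$$s_j=(\hat w_j-w_j)^\top h,\qquad \epsilon_j=\frac{s_j\,P_j^{-1}h}{h^\top P_j^{-1}h}.$$

Then $(w_j+\epsilon_j)^\top h=\hat w_j^\top h$. By induction, $x+\epsilon$ and $\hat x$ have the same activations on $z$. Since $\hat w_j^\top h$ is an average of $K$ independent unbiased estimates,

$$\mathbb E[\epsilon_j^\top P_j\epsilon_j\mid h]=\frac{\mathbb E[s_j^2\mid h]}{h^\top P_j^{-1}h}\le\frac1K\cdot\frac{\sum_{i:\pi_i>0}w_{ji}^2h_i^2/\pi_i}{\sum_ih_i^2/P_{ji}}. \tag{3}$$

For the first rule, $w_{ji}^2/\pi_i=(w_j^\top P_jw_j)/P_{ji}$, so (3) is at most $w_j^\top P_jw_j/K$.

For shared pruning, let $M=\sum_jw_j^\top P_jw_j$ over the layer. Then $\sum_j\alpha_jw_{ji}^2/\pi_i=M/\beta_i$, so the sum of (3) over $j$ is at most $M/K$. Summing over the network proves (2). □

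### 4.2 GENERALIZATION

Set $K=2+\lfloor8\kappa\rfloor$ and define the vote $V(z)=\mathbb E[\operatorname{sign}F(\hat x;z)]$, with $\operatorname{sign}0=-1$. By (2) and Markov's inequality,

$$(z,y)\text{ flat}\implies yV(z)\ge3/4. \tag{4}$$

The pruned output depends on at most $Q$ nonzero parameters, where

$$Q=\min\{2K^L,\ UK\}\quad\text{for the first rule},\qquad Q=LK^2\quad\text{for shared pruning}. \tag{5}$$

**Theorem 4.2 (Generalization for learned metrics).** *With probability at least $1-\delta$ over $S$, simultaneously for all $x$, all diagonal $P\succ0$, and all $\rho>0$,*

$$\Pr_{\mathcal D}[yV(z)\le0]\le e_S+C\sqrt{\frac{QL\log(Qd)+\log(1/\delta)}{|S|}}. \tag{6}$$

*The right side also bounds $f_{\mathcal D}(x)-\Pr_{\mathcal D}[z\text{ is fragile}]$. Moreover, $\mathrm{Cap}(\kappa,L,d)\le CQL\log(Qd)$ with $Q=2K^L$. For factored metrics, this capacity bound holds with $Q=LK^2$.*

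The proof is in Appendix A. Since (6) is uniform, it holds along an entire PSAM trajectory. The vote is computed from $(x,P,\rho)$ without further data, and fragility does not depend on test labels.

**The fragility term is necessary.** Take $L=1$, $y=1$, and $z$ uniform on the coordinate vectors. Use bias $1$, weight $0$ on coordinates seen in $S$, and weight $-2$ elsewhere. Let $P$ equal $1/(4d)$ on unseen coordinates and $1$ on all other parameters. At $\rho=1/2$ we have $e_S=0$ and $\kappa\le8$, but $f_{\mathcal D}(x)\ge1-|S|/d$. A learned metric can assign almost no cost to weights that training never uses.

## 5 MEMORIZATION IN DIAGONAL GEOMETRY

The bound $K^L$ counts the leaves of a tree of sampled connections, so it may look wasteful. We now show that almost all of it is needed.

**Theorem 5.1 (Flat memorization).** *Let $r,T\ge1$ be integers, let $p\ge2rT$ be a power of two, and put*

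$$N=\left\lceil\frac{p}{2rT}\right\rceil^{rT},\qquad d=p^{rT}.$$

*Take depth $T+1$ for hard tanh, or $4T+1$ for ReLU. There are $N$ inputs in $\{\pm1\}^d$, an architecture of width at most $2pd$, one diagonal metric $P$, and one radius $\rho$ such that every labeling is realized by weights satisfying*

$$f^{\mathrm{PSAM}}(x;\rho)=0,\qquad\kappa\le Cp^{r+11}. \tag{7}$$

The proof is in Appendix B. The first layer stores an error-correcting encoding of the labels in the Fourier domain. The input specifies a translation of this encoding, which the network carries out by a fast Walsh–Hadamard transform of fan-in $p^r$. Many small decoders then recover the label in parallel.

The metric makes absent connections expensive and spreads the cost evenly over the remaining ones. A perturbation can therefore corrupt only a small share of the decoders.

**Corollary 5.2 (Dependence on depth).** *(a) Fix $L\ge2$, set $d=\lceil\kappa^L\rceil$, and let $\kappa\to\infty$. For hard tanh,*

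$$\kappa^{L-1-o(1)}\le\mathrm{Cap}(\kappa,L,d)\le\kappa^{L+o(1)}. \tag{8}$$

*For ReLU and $L\equiv1\bmod4$, the same holds with lower exponent $(L-1)/4-o(1)$.*

*(b) For either activation and arbitrarily large $N$, networks of depth $O(\log N)$ and width at most $N^3$ realize all labelings of $N$ points with $f^{\mathrm{PSAM}}=0$ and $\kappa\le(\log N)^C$.*

The proof is in Appendix B.5. Part (b) rules out any sample complexity polynomial in $\kappa$, the depth, and the logarithm of the network size. On the same points and architecture, Theorem 4.2 shows that factored metrics need $\kappa\ge\sqrt N/(\log N)^C$ for some labeling.

## 6 MEMORIZATION WITH THE ADAM PRECONDITIONER

Adam's metric is determined by gradients, which might exclude the metric of Theorem 5.1. To examine this, let $\ell$ be the logistic loss, fix any $c>0$, and define

$$P_S(x)=\mathrm{Diag}(\sqrt v+c),\qquad v=\frac1{|S|}\sum_{\xi\in S}\nabla\ell(x;\xi)^{\odot2}. \tag{9}$$

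This is Adam's preconditioner at batch size one, with the second moment at its stationary mean at $x$. Any convention $\mathrm{ReLU}'(0)\in[0,1]$ is allowed.

**Theorem 6.1 (Flat overfitting in Adam's metric).** *In Theorem 5.1, suppose $T\ge24$ and $p\ge4r^2T^2$. There are a ReLU architecture of depth $4T+1$ and width $O(p^{rT+1})$, and a finitely supported input distribution, with the following property as $p\to\infty$.*

*For every labeling function, with probability $1-o(1)$ over a sample of size $\lfloor N/\log N\rfloor$, there are $x$ and $\rho$ such that, for $P=P_S(x)$:*

1. *$\kappa\le Cp^{r+12}$;*
2. *both $e_S$ and the logistic training loss are $o(1)$;*
3. *a $1-o(1)$ fraction of the population is flat for the wrong label.*

The proof is in Appendix C. A per-example gradient has rank one in each layer, and few rank-one patterns are needed to cover all absent connections. A vanishing fraction of the examples can therefore shape the whole preconditioner. These auxiliary examples have very large norm.

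By item 3, both the network and its vote have population error $1-o(1)$. Thus the exponential dependence in Theorem 4.2 remains necessary for the metric (9).

## 7 CONCLUSION

A large radius in a learned diagonal metric gives a generalization guarantee at every width, at a cost of $\kappa^{\Theta(L)}$ samples. Restricting the metric to Adam's gradient statistics does not remove this cost, while factoring it does. This gives a statistical reason to study PSAM with factored preconditioners.

The results concern the exact maximum over the ellipsoid, which PSAM approximates by one ascent step. The lower bounds show that flat overfitting solutions exist; they do not show that training reaches them. The exact exponent remains open within the gaps in Table 1.

## A DETAILS FOR SECTION 4

We use two published results.

**Theorem (Bartlett et al., 2019).** *The signs of networks on a fixed graph with $W\ge2$ parameters, at most $L$ layers, and a piecewise linear activation with at most three pieces have VC dimension at most $CWL\log W$.*

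**Theorem (Koltchinskii & Panchenko, 2002).** *Let $\mathcal H$ be a $\{\pm1\}$-valued class of VC dimension at most $D\ge1$. Its Rademacher complexity on $N$ points is at most $C\sqrt{D/N}$. With probability at least $1-\delta$, every $V$ in its convex hull satisfies*

$$\Pr_{\mathcal D}[yV\le0]\le\Pr_S[yV\le1/2]+C\sqrt{(D+\log(1/\delta))/|S|}.$$

*Proof of Theorem 4.2.* Under the first pruning rule, each neuron keeps at most $K$ parameters. The output therefore depends on at most $\min\{K+\dots+K^L,\,UK\}$ of them. Under shared pruning, each layer keeps at most $K$ columns, and at most $K$ of its rows affect the output. This verifies (5).

Let $\mathcal H_Q$ contain the signs of all depth-$L$ networks, of any width, in which at most $Q$ nonzero parameters lie on paths to the output. Delete the other parameters and renumber the remaining neurons within each layer. Each edge is specified by its layer and endpoints, so there are at most $G=(CLQ^2d)^Q$ possible graphs. Each graph gives VC dimension at most $D_0=CQL\log Q$.

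If $\mathcal H_Q$ shatters $D\ge D_0$ points, Sauer's lemma gives $2^D\le G(eD/D_0)^{D_0}$. Hence

$$\mathrm{VC}(\mathcal H_Q)\le C(D_0+\log G)\le CQL\log(Qd).$$

The vote lies in the convex hull of $\mathcal H_Q$. Apply the margin bound for each integer $Q\ge2$ with failure probability $\delta/Q^2$, and use (4). This proves (6).

If $x$ misclassifies $(z,y)$ and $z$ is not fragile, then $(z,-y)$ is flat. By (4), $yV(z)<0$, which proves the claim about $f_{\mathcal D}(x)$.

Finally, suppose every labeling of $N$ points can be made flat. By (4), every labeling has correlation at least $3/4$ with some member of $\mathcal H_Q$. The Rademacher bound then gives $N\le CQL\log(Qd)$. □

## B DETAILS FOR SECTION 5

Put $m=rT$ and $k=p^r$, so that $d=p^m=k^T$.

### B.1 ENCODING THE LABELS

Let $\mathbb F_p$ be the field with $p$ elements, which has characteristic two. Choose $\Omega\subset\mathbb F_p$ of size $\lceil p/(2m)\rceil$, and index the examples by $b\in\Omega^m$.

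Given labels $y_b$, interpolate a polynomial $g$ with $g(b)=0$ when $y_b=1$ and $g(b)=1$ otherwise. Its individual degrees can be taken below $|\Omega|$, so its total degree is below $p/2\le p-1$. Since $\sum_{\lambda\in\mathbb F_p}\lambda^i=0$ for $0\le i<p-1$,

$$g(b)=\sum_{\lambda\ne0}g(b+\lambda s)\qquad\text{for every }s\in\mathbb F_p^m.$$

Choose an $\mathbb F_2$-linear map $\phi:\mathbb F_p\to\mathbb F_2$ with $\phi(1)=1$. Let $u_1$ be a table of independent uniform signs on $\mathbb F_p^m$, and set $u_2=u_1\cdot(-1)^{\phi\circ g}$. Then

$$y_b=\prod_{\lambda\ne0}u_1(b+\lambda s)\,u_2(b+\lambda s)\qquad\text{for every }s. \tag{10}$$

Identify $\mathbb F_p^m$ additively with a product of $T$ binary vector spaces of size $k$. Let $H_t$ be the normalized Walsh–Hadamard transform along factor $t$, and let $H=H_1\cdots H_T$. The $H_t$ are commuting orthogonal involutions. Each row and column has $k$ nonzero entries, of magnitude $k^{-1/2}$.

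Put $B=\sqrt{2\log(8Td)}$. Each of $u_1,u_2$ is by itself a uniform sign table. By Hoeffding's inequality and a union bound, we can fix $u_1$ so that

$$\|H_{t+1}\cdots H_Tu_i\|_\infty\le B\qquad(0\le t<T,\ i=1,2). \tag{11}$$

### B.2 THE NETWORK

The input for example $b$ is the character $z_b(s)=(-1)^{\langle b,s\rangle}$, using the binary inner product. Consider the states

$$h_{t,i}=B^{-1}H_t\cdots H_1(z_b\odot Hu_i).$$

The transform turns multiplication by a character into translation. Thus $Bh_{t,i}$ equals $H_{t+1}\cdots H_Tu_i$ up to signs and a permutation, and $Bh_{T,i}=u_i(b+\cdot)$ exactly. By (11), all these states lie in $[-1,1]^d$, where $\sigma$ is the identity.

We build a hard-tanh network from four kinds of layers. The factors $\mathrm{Diag}(Hu_i/B)$, whose entries are at most one in magnitude, are absorbed into its first matrix.

1. **Transform.** The first $T-1$ layers compute $(h_{t,1},h_{t,2})$.
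2. **Threshold.** For each $s$, let $\Sigma_s=B\sum_{i=1}^2\sum_{\lambda\ne0}(H_Th_{T-1,i})(\lambda s)$. This is the sum of the $q=2(p-1)$ signs in (10). The next layer computes $t_{s,j}=\sigma(q+1-2j-\Sigma_s)$ for $0\le j\le q$.
3. **Parity.** If $\nu$ of those signs are negative, then $t_{s,j}=1$ for $j\le\nu$ and $-1$ otherwise. Since $q$ is even, $\sum_j(-1)^jt_{s,j}=(-1)^\nu=y_b$. One layer computes this for every $s$.
4. **Average.** A tree of $T$ layers averages these $d$ copies of $y_b$ in groups of $k$. Its root is the linear output.

For the hard-tanh statement, merge stages 3 and 4 into one linear output layer. This gives depth $T+1$. The unmerged network is used for ReLU.

The *support* consists of all biases and all matrix entries that this construction allows to be nonzero. It does not depend on the labels. We measure vectors in the root-mean-square norm $\|\cdot\|_{\rm rms}$. The table bounds the fan-in $\Delta_l$, the entry size $a_l$, and the induced operator norm of each layer.

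| Layer | $\Delta_l$ | $a_l$ | Operator norm |
|---|---|---|---|
| Transform | $k$ | $k^{-1/2}$ | $1$ |
| Threshold | $2pk$ | $2pBk^{-1/2}$ | $2pB$ |
| Parity | $2p$ | $1$ | $2p$ |
| Average | $k$ | $1/k$ | $1$ |
| Merged output | $2pd$ | $1/d$ | $2p$ |

The threshold norm uses the fact that $s\mapsto\lambda s$ is a permutation for each $\lambda\ne0$. Write $\Gamma_l=\Delta_la_l\ge1$. Every bias is at most $\Gamma_l$ in magnitude.

Let $n_l$ be the width of layer $l$. In the unmerged network, each unit of layer $l-1$ feeds at most $2pk\,n_l/n_{l-1}$ units of layer $l$. For the threshold layer, this follows from the fan-out bound $k(p-1)(2p-1)$; the other cases are immediate.

### B.3 THE METRIC AND THE ERROR IN ONE LAYER

On the support of layer $l$, define

$$P=\frac1{n_l\Delta_la_l^2}\ \text{ for weights},\qquad P=\frac1{n_l\Gamma_l^2}\ \text{ for biases}. \tag{12}$$

Each layer contributes at most $2$ to $x^\top Px$. For now, consider only perturbations on the support, of $P$-norm at most $\rho$. If $(E,e)$ perturbs the matrix and bias of layer $l$, rowwise Cauchy–Schwarz gives

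$$\|Eh+e\|_{\rm rms}\le\rho\,\Gamma_l(1+\|h\|_\infty). \tag{13}$$

Let $\Phi_l$ be the unperturbed map of layer $l$. We show that the perturbed network has states $\tilde h_l$, ending in its output, with

$$\|\tilde h_l-\Phi_l(\tilde h_{l-1})\|_{\rm rms}\le C\rho\big(\Gamma_l+\sqrt{pk}\big). \tag{14}$$

**Hard tanh.** Take $\tilde h_l$ to be the perturbed activations. The hidden activations lie in $[-1,1]$ and $\sigma$ is 1-Lipschitz, so (13) gives (14).

**ReLU.** Replace each hidden unit of the unmerged network by two consecutive neurons, using

$$\mathrm{ReLU}\big(2-\mathrm{ReLU}(1-a)\big)=1+\sigma(a).$$

The next bias removes the offset $1$, and it remains at most $3\Gamma_l$ in magnitude. There are $2T$ hidden layers to replace, so the depth becomes $4T+1$. Use (12) for the first neuron of each pair and for the output. Assign $P=1/n_l$ to the weight and bias of the second neuron. Then $x^\top Px\le CT$.

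Suppose the second neuron's weight and bias move by $\xi$ and $\xi'$. Call the unit *faulty* if $|\xi|+|\xi'|>1/2$. At most an $8\rho^2$ fraction of each layer is faulty. For a nonfaulty unit and every $u\ge0$, the output lies in $[0,5/2]$, and

$$\big|\mathrm{ReLU}(2+\xi'-(1-\xi)u)-\mathrm{ReLU}(2-u)\big|\le5|\xi|+|\xi'|. \tag{15}$$

Indeed, both terms vanish for $u\ge5$. A nonfaulty unit thus has bounded output however large its input is.

Define $\tilde h_l$ to be the perturbed output minus $1$ at nonfaulty units, and $0$ at faulty units. Consider the units that are nonfaulty and have no faulty predecessor. By (13) and (15), they contribute at most $C\rho\Gamma_l$ to the left side of (14).

By the fan-out bound, the other units form a fraction at most $Cpk\rho^2$. Each has discrepancy at most $5/2$. This proves (14) for hidden layers.

The last hidden layer has $k$ units, so none is faulty if $8\rho^2<1/k$. Under this condition, (13) gives (14) for the output as well.

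### B.4 PROOF OF THEOREM 5.1

Propagate the errors (14) through the remaining unperturbed layers. An error in a transform layer is amplified by at most $4p^2B$. The factor is at most $2p$ for the threshold layer, and at most $1$ for later layers. Therefore

$$|F(x+\epsilon;z_b)-y_b|\le C_0\,\rho\,Tp^3B\sqrt k$$

for an absolute constant $C_0\ge2$. Choose $\rho$ so that the right side equals $1/2$. This also ensures $8\rho^2<1/k$. Every perturbation on the support now leaves $y_bF\ge1/2$. Since $B^2\le CrT\log p$ and $rT\le p$,

$$\kappa\le CT^3p^6B^2k\le Cp^{r+11}.$$

Finally, assign $P=M$ to all entries off the support. This does not change $\kappa$, because those weights are zero. If flatness failed for arbitrarily large $M$, a subsequence of the violating perturbations would converge to one on the support with $y_bF\le0$. That is impossible. There are finitely many labelings, so one finite $M$ works for all of them. □

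### B.5 PROOF OF COROLLARY 5.2

For (a), fix $r$ and take the largest power of two $p$ with $Cp^{r+11}\le\kappa$. After padding the inputs with zeros, Theorem 5.1 gives

$$\mathrm{Cap}\ge c_{r,T}\,\kappa^{rT/(r+11)}$$

for large $\kappa$, where $c_{r,T}>0$. Since $r$ is arbitrary, the lower exponent is $T-o(1)$. Theorem 4.2 gives the upper bound.

For (b), take $r=1$ and $4T^2\le p<8T^2$. Then $N\ge p^{T/2}\ge2^T$ and $\kappa\le CT^{24}$. For large $T$, the width $2p^{T+1}$ is at most $N^3$. □

## C DETAILS FOR SECTION 6

We modify the ReLU network of Appendix B for an arbitrary labeling. Throughout the construction, $p,r,T$ are fixed and a parameter $M$ is taken sufficiently large. Set $\eta=M^{-2}$.

### C.1 REMOVING THE BIASES

Call the existing inputs and neurons *data neurons*. Add an input $o_0=1$ and a chain of hidden neurons $o_1,\dots,o_{L-1}$, joined by unit weights. Move each bias to an edge from this chain, and set all biases to zero. The edge from $o_{L-1}$ to the output has weight $-1$, and the other output weights are $1/k$.

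The support now consists of the old supported edges, the moved biases, and the chain. Define $P^*$ on it by keeping the old metric values and assigning $1$ to the chain edges.

A perturbation on the support of $P^*$-norm $\rho_*\le L^{-1/2}$ changes the chain values by at most $2\sqrt L\rho_*$. It therefore acts like a perturbation of the old network of norm at most $CL\rho_*$. Dividing the old radius by $CL$ gives a radius $\rho_*$ that preserves the margin $1/2$, with

$$x^\top P^*x/\rho_*^2\le CL^2p^{r+11}\le Cp^{r+12}. \tag{16}$$

Multiply $P^*$ and $\rho_*^2$ by a common factor so that $P^*\ge c+1$ on the support.

Next, give weight $\eta$ to the edge from each data neuron in hidden layer $l\le L-2$ to $o_{l+1}$. These edges remain outside the support. We call the data neurons and the chain together the *main network*.

### C.2 COVERING THE METRIC BY RECTANGLES

A *rectangle* in layer $l$ is a set of edges $J\times I$, where $J$ is a nonempty set of main neurons in layer $l$ and $I$ is a set of main neurons in layer $l-1$.

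Each layer's support lies in at most three disjoint *tuning rectangles*: data to data, chain to data, and chain to chain. On the support within each one, $P^*$ is constant.

We also need *covering rectangles* that avoid the support and cover its complement. Each row has at most $\Delta=2pk+1$ support entries. Include each column in $I$ independently with probability $1/(\Delta+1)$, and let $J$ contain the rows with no support entry in $I$. A given edge off the support is covered with probability at least $1/(e(\Delta+1))$. By a union bound, $C\Delta\log(pd)$ rectangles suffice per layer.

The total number $R$ of rectangles is therefore at most $Cp^{r+3}$. They do not depend on the labels.

### C.3 ONE AUXILIARY INPUT PER RECTANGLE

For a rectangle $J\times I$ in layer $l$ and an amplitude $A>0$, prescribe the following state of the main network:

- The neurons in $I$ have activation $A$.
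- The hidden neurons in $J$, together with $o_{l+1},\dots,o_{L-1}$, have activation $\eta$.
- All other hidden neurons have pre-activation $-1$, and all other inputs are zero.
- The output is zero.

For $j\in J$, let $\delta_j$ be the derivative of the output with respect to the pre-activation of $j$. Then $|\delta_j|=\eta$ for data neurons when $l\le L-2$, and $|\delta_j|=1/k$ for data neurons when $l=L-1$. In all other cases $|\delta_j|=1$.

The derivative of $F$ along an edge of $J\times I$ has magnitude $|\delta_j|A$. Along every other edge of the main network, its magnitude is at most $\eta$. The logistic loss multiplies these magnitudes by $1/2$, for either label.

Put $\mu=1/(R\log N)$. On a tuning rectangle, $|\delta_j|$ is constant, and we choose $A$ so that $\sqrt\mu\,|\delta_j|A/2$ equals its value of $P^*$. On a covering rectangle, choose $A=2M/(\eta\sqrt\mu)$.

To produce these states, add $R$ *probe* inputs and $R$ probe neurons per hidden layer. Join consecutive probe blocks by $\zeta$ times the identity. All other weights into probes, and their biases, are zero.

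Auxiliary input $i$ has its prescribed main coordinates, and probe coordinates $\zeta^{-L}(\mathbf 1+e_i)$. Its probe activations in layer $l$ are $\zeta^{l-L}(\mathbf 1+e_i)$. These $R$ vectors are linearly independent. We can therefore obtain all prescribed pre-activations with a matrix $\zeta^{L-l}Z_l$ from probe block $l$ to the next main layer, where $Z_l$ does not depend on $\zeta$.

As $\zeta\to0$ with $M$ fixed, two facts hold:

**(i)** Every nonzero new weight $u$ is $O(\zeta)$. By positive homogeneity, $u\,\partial F/\partial u$ on each auxiliary input is independent of $\zeta$.

**(ii)** Every edge from a probe to a main neuron has derivative of magnitude $\Omega(1/\zeta)$ on some auxiliary input. This is because every non-input main neuron is a row of a tuning rectangle, and all probe activations are positive.

### C.4 PROOF OF THEOREM 6.1

Give each auxiliary input probability $\mu$. Spread the remaining mass $1-1/\log N$ uniformly over the $N$ *code inputs* $M(z_b,1)$, whose probe coordinates are zero.

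We have $N\ge p^{rT/2}\ge p^{12r}$, so $R\le CN^{1/3}$. By Chernoff's inequality and a union bound, with probability $1-o(1)$ every auxiliary input has empirical frequency in $[\mu/2,2\mu]$. Condition on this event. Build the network to give the correct label on sampled code inputs and the wrong label on all other code inputs.

**The metric.** By homogeneity, sampled code inputs have margin at least $M/2$ for large $M$. Their loss gradients are $O(Me^{-M/2})$. The choices of amplitude therefore give, for $P=P_S(x)$,

$$P^*/2\le P\le3P^*\ \text{ on the support},\qquad P\ge M/2\ \text{ on all other main edges}. \tag{17}$$

The edges of weight $\eta$ contribute $O(\eta^2\cdot M/\eta)=O(1/M)$ to $x^\top Px$.

By (i) and (ii), we can now choose $\zeta$ so small that three conditions hold. All probe weights are at most $1/M$ in magnitude. Their total contribution to $x^\top Px$ is at most $1/M$. Every edge from a probe to a main neuron has $P\ge M$.

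With $\rho=\rho_*/\sqrt2$, (16) and (17) prove item 1.

**Flatness.** We claim that, for large $M$, every code input is flat for the label that the network gives it. Otherwise, choose violating perturbations along a sequence $M\to\infty$. Since $P\succeq cI$, they are bounded, and a subsequence converges.

Divide all activations by $M$. The bias perturbations then vanish in the limit. By (17) and the choice of $\zeta$, so do all perturbed weights that enter main neurons from outside the support.

The limit is thus a perturbation on the support of the network in Appendix C.1, with $\eta=0$. Its $P^*$-norm is at most $\rho_*$, and its margin is at most zero. This contradicts the margin $1/2$ established there.

There are finitely many labelings and sequences of sample indices, so one choice of $M$ and $\zeta$ works for all of them. In particular, the input distribution does not depend on the sample.

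**Errors.** Auxiliary inputs make up at most a $2/\log N$ fraction of $S$, and each has loss $\log2$. All other training examples are flat and have loss at most $e^{-M/2}$. Taking $M\ge p$ proves item 2.

The auxiliary inputs and the sampled code inputs have total population mass at most $2/\log N$. Every other input is flat for the wrong label, which proves item 3. □
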